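# A NEAR-OPTIMAL IMPLICIT GRADIENT METHOD FOR LINEARLY CONSTRAINED BILEVEL PROBLEMS, WITHOUT ACTIVE-SET OR PROJECTION ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bilevel problems whose lower level minimizes a strongly convex function subject to $Ay\le b$. The implicit gradient method of Tsaknakis, Khanduri and Hong converges at rate $O(1/T)$ if the lower level is everywhere nondegenerate and its exact active set is supplied at each iteration. For jointly smooth objectives, we replace nondegeneracy by differentiability of the solution map, and we remove the active-set oracle. A deterministic, Hessian-free method finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-2})$ gradient evaluations. This bound involves neither the dimensions, the conditioning of $A$, nor a complementarity margin. The method accesses $A$ only through $\tilde O(\min\{\chi\epsilon^{-2},R\epsilon^{-4}\})$ matrix-vector products, where $\chi$ is a condition number of $A$ and $R$ bounds the multipliers. We prove that each of these two terms is optimal up to logarithms, even among randomized algorithms.

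***Index Terms*–** constrained bilevel optimization, implicit gradient, oracle complexity

## 1. INTRODUCTION

In a bilevel problem, one decision is evaluated through the optimal response to it. We consider responses that are restricted to a polyhedron:

$$\min_{x\in\mathbb R^n}\ F(x):=f(x,y^*(x)),\tag{1a}$$

$$y^*(x)=\arg\min_{y\in\mathbb R^m}\{g(x,y)\mid Ay\le b\}.\tag{1b}$$

The *upper-level* objective $f$ may be nonconvex, and the *lower-level (LL)* objective $g$ is strongly convex in $y$. We scale the constraints so that $0<\|A\|\le1$. When $y^*$ is differentiable, $F$ has the *implicit gradient*

$$\nabla F(x)=\nabla_xf(x,y^*(x))+\nabla y^*(x)^T\nabla_yf(x,y^*(x)).\tag{2}$$

We seek an *$\epsilon$-stationary point*, that is, a point with $\|\nabla F(x)\|\le\epsilon$.

Theorem 1 of Tsaknakis, Khanduri and Hong [1] bounds the average of $\|\nabla F\|^2$ over $T$ iterations by $O(1/T+\delta^2)$. It assumes linear independence of the active constraints (LICQ) and strict complementarity at every $x$, and Lipschitz continuity of $\nabla F$. Each iteration must also receive a feasible, $\delta$-accurate LL solution with *exactly the right active set*. To avoid projections, [1] solves (1b) by an augmented Lagrangian method. It does not show that this solver meets the requirements, and it does not bound the solver's cost. Since slacks and multipliers can be arbitrarily small, no preset accuracy guarantees that the active set is found. We show that the active set is not needed, and we determine the cost of working without projections.

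**Prior Works.** One line of later work allows $F$ to be nonsmooth and seeks Goldstein stationary points of radius $\bar\delta$. Khanduri et al. [2] need $\tilde O(\bar\delta^{-1}\epsilon^{-4})$ stochastic iterations, with exact active sets. Kornowski et al. [3] need $\tilde O(n\bar\delta^{-1}\epsilon^{-3})$ oracle calls, or $\tilde O(\bar\delta^{-1}\epsilon^{-4})$ with exact multipliers. Zhao et al. [4] obtain $\tilde O(\bar\delta^{-1}\epsilon^{-3})$ under LICQ and active-set identification. For smooth $F$, these bounds give $\epsilon$-stationarity with $\bar\delta$ of order $\epsilon$. For full-row-rank *equality* constraints, [3] obtains $\tilde O(\epsilon^{-2})$, with constants that depend on the inverse KKT matrix.

A second line finds stationary points of penalty or barrier surrogates in $\tilde O(\epsilon^{-3})$ iterations [5, 6, 7]. To compare the surrogate gradient with $\nabla F$, Shen et al. [6] assume that perturbing the LL problem preserves its active set. They also ask whether the rate $\epsilon^{-2}$ is attainable. Jiang et al. [8] examine the regularity assumptions of this literature and the effects of their failure. Several of these works allow nondifferentiable $y^*$ or $x$-dependent constraints, which we do not treat.

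Lower bounds on the number of products with a matrix are known for single-level problems and linear systems [9, 10, 11]. We know of no matching bounds for (1).

**Contributions.** Let $\chi$ be an upper bound on $1/\sigma_{\min}(A_S)$ over all linearly independent sets $S$ of rows. Every matrix has a finite $\chi$. Let $R\in[1,\infty]$ be such that, for every $x$, problem (1b) has a multiplier vector of norm at most $R$.

1. We approximate $\nabla F(x)$ at every $x$ from two inexact LL solutions, which may be infeasible and may have wrong active sets (Lemma 2). This gives a convergence theorem without LICQ, strict complementarity or an active-set oracle (Theorem 1).
2. The resulting method uses $\tilde O(\epsilon^{-2})$ gradients and $\tilde O(\min\{\chi\epsilon^{-2},R\epsilon^{-4}\})$ products with $A$ and $A^T$ (Theorem 2).
3. Every randomized algorithm needs $\Omega(\chi\epsilon^{-2})$ products when only $\chi$ is bounded, even under the assumptions of [1]. It needs $\Omega(R\epsilon^{-4})$ products when only $R$ is bounded (Theorem 3).

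### 1.1. Motivating Applications

**Distributed Optimization.** Consensus constraints are equalities. Written as pairs of inequalities they violate LICQ, yet $y^*$ is differentiable. A product with $A$ or $A^T$ is one round of communication between neighbors.

**Boxes and Strictly Feasible Systems.** For the box constraints of adversarial learning, $\chi=\sqrt2$. For a general system $\chi$ can be huge while $R$ is moderate. Indeed, if $Ay^\circ\le b-s\mathbf 1$ with $s>0$, then every multiplier satisfies $\|\lambda\|\le(g(x,y^\circ)-g(x,y^*(x)))/s$. With genuine inequalities, differentiability of $y^*$ remains a restriction, as it is in [1].

## 2. THE PROPOSED ALGORITHM AND ANALYSIS

### 2.1. Implicit Gradient

Write $Y=\{y:Ay\le b\}$ and $G=\nabla_yg$, and let $DG=[G_x\ \ G_y]$ be the Jacobian of $G$.

**Assumption 1.** *There are $\ell\ge\mu>0$ and $\Delta>0$ such that:*

1. *$\nabla f$ is $\ell$-Lipschitz in $(x,y)$, and $\|\nabla_yf\|\le\ell$.*
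2. *$g$ is $C^2$ and $\mu$-strongly convex in $y$, and $G$ and $DG$ are $\ell$-Lipschitz in $(x,y)$.*
3. *$Y\neq\emptyset$, and the initial point satisfies $F(x^0)-\inf F\le\Delta$.*
4. *$y^*$ is differentiable.*

**Remark 1.** LICQ and strict complementarity imply item 4 [1, Lemma 1]. They also make the active set locally constant, hence constant on $\mathbb R^n$. Item 4 allows it to change, as for $g=\frac12(y-\sin^3x)^2$ with $y\ge0$. Our Lipschitz conditions hold jointly in $(x,y)$, as in [2]. In [1] they are imposed in $y$ only, and smoothness of $F$ is assumed separately. Here smoothness of $F$ is proved.

In Sections 2.1 and 2.2, the constants $C$ and those in $O(\cdot)$ depend only on $\ell$ and $\mu$. Put $\kappa=\ell/\mu$ and $\nu(x)=-G(x,y^*(x))$. Since the constraints are linear, the KKT conditions hold without any qualification:

$$\nu(x)=A^T\lambda,\qquad\lambda\ge0,\qquad\lambda^T(b-Ay^*(x))=0.\tag{3}$$

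The minimizer of $g(x,\cdot)$ over any fixed nonempty closed convex set is $\kappa$-Lipschitz in $x$. This follows by adding the variational inequalities at two points.

The key fact is that the increments of $\nu$ and $y^*$ are orthogonal up to *fourth* order.

**Lemma 1** (Smoothness and Orthogonality)**.** *Under Assumption 1 there is $M=M(\ell,\mu)$ such that $\nabla y^*$, $\nabla\nu$ and $\nabla F$ are $M$-Lipschitz. Moreover, for all $x,h$,*

$$\langle\nu(x+h)-\nu(x),\,y^*(x+h)-y^*(x)\rangle\le\tfrac1{12}M^2\|h\|^4.\tag{4}$$

*Proof.* For each index set $I$ such that $\{y:A_Iy=b_I\}$ is nonempty, let $y_I(x)$ minimize $g(x,\cdot)$ on this affine space. The map $y_I$ is $\kappa$-Lipschitz, and it is $C^1$ by the implicit function theorem. Let $P$ be the orthogonal projector onto $\ker A_I$. Then $P\nabla y_I=\nabla y_I$ and

$$P\,DG(x,y_I(x))\begin{bmatrix}\mathrm{Id}\\ \nabla y_I(x)\end{bmatrix}=0.$$

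Subtracting this identity at two points and using $G_y\succeq\mu\,\mathrm{Id}$ gives

$$\mu\|\nabla y_I(x)-\nabla y_I(x')\|\le\ell(1+\kappa)^2\|x-x'\|.$$

So every $\nabla y_I$ is $M_0$-Lipschitz, where $M_0=\kappa(1+\kappa)^2$. By (3), $y^*(x)=y_I(x)$ when $I$ is the active set at $x$.

Fix $x,h$ and a unit vector $v$. Put $\varphi(t)=\langle v,y^*(x+th)\rangle$, and define $\varphi_I$ in the same way from $y_I$. For each $t$, some $I$ is the active set along a sequence $t_j\downarrow t$. Then $\varphi(t)=\varphi_I(t)$ and $\varphi'(t)=\varphi_I'(t)$. Thus $\varphi'$ is a selection from finitely many $M_0\|h\|^2$-Lipschitz functions.

Near a given $t$, the values of $\varphi'$ lie in small disjoint neighborhoods of the distinct numbers $\varphi_I'(t)$. By Darboux's theorem they stay in one of these neighborhoods. So for $s$ near $t$ we have $\varphi'(s)=\varphi'_I(s)$ for some $I$ with $\varphi'_I(t)=\varphi'(t)$. Hence $|\varphi'(s)-\varphi'(t)|\le M_0\|h\|^2|s-t|$. Since this holds near every $t$, the function $\varphi'$ is $M_0\|h\|^2$-Lipschitz.

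It follows that both functions $\frac{M_0}2\|\cdot\|^2\pm\langle v,y^*\rangle$ are convex. This is equivalent to $\langle v,y^*\rangle$ having an $M_0$-Lipschitz gradient, so $\nabla y^*$ is $M_0$-Lipschitz. The claims for $\nabla F$ and $\nabla\nu$ follow from (2) and from

$$\nabla\nu=-G_x-G_y\nabla y^*.\tag{5}$$

For (4), write $y(t)=y^*(x+th)$ and $\nu(t)=\nu(x+th)$. Along the sequence above, $A_Iy(t_j)=b_I$ and $\nu(t_j)\in\operatorname{range}A_I^T$. Both relations pass to the limit $t$. The difference quotients are therefore orthogonal, and $\langle\nu'(t),y'(t)\rangle=0$ for every $t$. Consequently the left side of (4) equals

$$\int_0^1\!\!\int_0^1\langle\nu'(s),y'(t)\rangle\,ds\,dt=-\frac12\int_0^1\!\!\int_0^1\langle\nu'(s)-\nu'(t),\,y'(s)-y'(t)\rangle\,ds\,dt.$$

The last integrand is at most $M^2\|h\|^4(s-t)^2$ in absolute value, which gives (4). □

Let $p_\rho(y)=\frac\rho2\|[Ay-b]_+\|^2$, and let $p_\infty$ be the indicator function of $Y$. Fix $\sigma\in(0,1]$ and $\rho\ge R^2/\sigma^2$. The choice $\rho=\infty$ is always allowed. For $\|c\|\le\ell$, define

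$$y_c=\arg\min_y\ g(x,y)+\sigma c^Ty+p_\rho(y).\tag{6}$$

We use the finite-difference estimator of [3, 5], with the linear tilt of [4]. The new element is an error bound that holds across changes of the active set.

**Lemma 2** (Implicit Gradient)**.** *Let Assumption 1 hold. Suppose $\|\hat y_0-y_0\|\le\delta$, set $c=\nabla_yf(x,\hat y_0)$, and suppose $\|\hat y_c-y_c\|\le\delta$. Then*

$$\hat\nabla F(x):=\nabla_xf(x,\hat y_0)+\frac{\nabla_xg(x,\hat y_c)-\nabla_xg(x,\hat y_0)}{\sigma}\tag{7}$$

*satisfies $\|\hat\nabla F(x)-\nabla F(x)\|\le C(\sqrt\sigma+\delta/\sigma)$.*

*Proof.* Consider first any $c$ with $\|c\|\le\ell$. Write $y=y^*(x)$ and $\nu=\nu(x)$, and put

$$\nu_c=-G(x,y_c)-\sigma c,\quad d=y_c-y,\quad w=\nu_c-\nu,\quad e=\|[Ay_c-b]_+\|.$$

For finite $\rho$ we have $\nu_c=\rho A^T[Ay_c-b]_+$. Together with (3), this gives for every $x'$

$$\langle\nu_c,y^*(x')-y_c\rangle\le-\rho e^2,\qquad\langle\nu(x'),y_c-y^*(x')\rangle\le Re.\tag{8}$$

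For $\rho=\infty$, both inequalities hold with right side $0$, and we read $\rho e^2$ and $Re$ as $0$.

*Step 1: size of the displacement.* Strong convexity and (8) give

$$\mu\|d\|^2\le\langle\nu-\nu_c-\sigma c,d\rangle\le Re-\rho e^2+\sigma\ell\|d\|.$$

The choice of $\rho$ implies $Re\le\frac12(\sigma^2+\rho e^2)$. Young's inequality then yields $\mu\|d\|^2+\rho e^2\le(1+\ell^2/\mu)\sigma^2$. Hence

$$\|d\|=O(\sigma),\qquad\|w\|=O(\sigma),\qquad Re=O(\sigma^2).$$

*Step 2: a better bound in the relevant directions.* Take any $h$ with $\|h\|=\sqrt\sigma$, and put $\bar y=y^*(x+h)$ and $\bar\nu=\nu(x+h)$. The numbers $\langle\nu,y-\bar y\rangle$ and $\langle\bar\nu,\bar y-y\rangle$ are nonnegative by optimality. Their sum is $O(\sigma^2)$ by (4), so each is $O(\sigma^2)$. With (8) and Step 1, we obtain

$$\langle w,\bar y-y\rangle=\langle\nu_c,\bar y-y_c\rangle+\langle w,d\rangle+\langle\nu,d\rangle+\langle\nu,y-\bar y\rangle\le C\sigma^2,$$

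$$\langle\bar\nu-\nu,d\rangle=\langle\bar\nu,y_c-\bar y\rangle+\langle\bar\nu,\bar y-y\rangle+\langle w,d\rangle+\langle\nu_c,y-y_c\rangle\le C\sigma^2.$$

By Lemma 1, $\bar y-y=\nabla y^*(x)h+O(\sigma)$ and $\bar\nu-\nu=\nabla\nu(x)h+O(\sigma)$. Substituting and maximizing over $h$ gives

$$\|\nabla y^*(x)^Tw\|+\|\nabla\nu(x)^Td\|=O(\sigma^{3/2}).\tag{9}$$

*Step 3: the estimator.* Taylor's formula gives $w=-G_yd-\sigma c+O(\sigma^2)$, with derivatives taken at $(x,y)$. Using (5) and (9),

$$\begin{aligned}\nabla_xg(x,y_c)-\nabla_xg(x,y)&=G_x^Td+O(\sigma^2)\\&=-\nabla\nu(x)^Td+\nabla y^*(x)^T(w+\sigma c)+O(\sigma^2)\\&=\sigma\nabla y^*(x)^Tc+O(\sigma^{3/2}).\end{aligned}$$

Apply this to $c=\nabla_yf(x,\hat y_0)$ and to $c=0$, subtract, and divide by $\sigma$. Replacing $y_c,y_0$ by $\hat y_c,\hat y_0$ costs at most $2\ell\delta/\sigma$. Finally, $\nabla f(x,\hat y_0)=\nabla f(x,y)+O(\sigma+\delta)$. Comparison with (2) finishes the proof. □

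**Remark 2.** The order $\sqrt\sigma$ is sharp. Take $f=y$, $g=\frac12(y-\sin^2x)^2$, $Y=[0,\infty)$, $\rho=\infty$ and $\delta=0$. At $x=\sqrt\sigma/2$, the error is at least $\frac34\sin\sqrt\sigma$.

### 2.2. Convergence Analysis

Lemma 2 leads to the following scheme, which we call **FD-IG** (finite-difference implicit gradient). For $r=0,\dots,T-1$:

- (a) At $x=x^r$, compute $\hat y_0$ and $\hat y_c$ to accuracy $\delta$, as in Lemma 2.
- (b) Form $\hat\nabla F(x^r)$ by (7).
- (c) Set $x^{r+1}=x^r-\beta\hat\nabla F(x^r)$.

The output is the iterate with the smallest $\|\hat\nabla F(x^r)\|$.

**Theorem 1** (Convergence of **FD-IG**)**.** *Under Assumption 1, if $0<\beta\le1/M$, then*

$$\frac1T\sum_{r=0}^{T-1}\|\nabla F(x^r)\|^2\le\frac{2\Delta}{\beta T}+C\Big(\sigma+\frac{\delta^2}{\sigma^2}\Big),$$

*where $M$ and $C$ depend only on $\ell$ and $\mu$.*

*Proof.* By Lemma 1 and $\beta M\le1$,

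$$\begin{aligned}F(x^{r+1})&\le F(x^r)-\beta\langle\nabla F(x^r),\hat\nabla F(x^r)\rangle+\tfrac\beta2\|\hat\nabla F(x^r)\|^2\\&=F(x^r)-\tfrac\beta2\|\nabla F(x^r)\|^2+\tfrac\beta2\|\hat\nabla F(x^r)-\nabla F(x^r)\|^2.\end{aligned}$$

Sum over $r$ and apply Lemma 2. □

### 2.3. Augmented Lagrangian method for the LL problem

We solve (6) by proximal gradient steps, and we compute each proximal map using products with $A$ and $A^T$. We use the following standard bound [12]. On a $1$-strongly convex function with $L$-Lipschitz gradient, Nesterov's method shrinks the distance to the minimizer by a factor $\eta<1$ in $O(\sqrt L\log(2L/\eta))$ steps.

For finite $\rho$ this is enough. For $\rho=\infty$ we must approximate the projection $\Pi_b(v)$ onto $\{y:Ay\le b\}$, at a rate that does not depend on $b$. Rates that depend only on the matrix were obtained for linear programs in [13], with factors polynomial in the dimension. We use the auxiliary routine below, whose two nested scalings are modeled on double scaling for network flows [14].

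> **Algorithm 1** Halving the error of an approximate projection
>
> **Input:** $v,a,\tau,J$ with $\|a-\Pi_b(v)\|\le\tau$ and $\|v-a\|\le2^J\tau$.
>
> Set $\lambda_0=0$, $b_0=b$, $\gamma=24J\chi^2$, and $u_j=a+2^{j-J}(v-a)$ for $0\le j\le J$.
>
> **for** $j=0,\dots,J-1$ **do**
>
> 1. Let $L_j(y)=\frac12\|y-u_{j+1}\|^2+\frac1{2\gamma}\|[2\lambda_j+\gamma(Ay-b_j)]_+\|^2$.
> 2. Run Nesterov's method from $a$ to find $y_{j+1}$ with $\|\nabla L_j(y_{j+1})\|\le\tau/4$.
> 3. Set $\lambda_{j+1}=[2\lambda_j+\gamma(Ay_{j+1}-b_j)]_+$ and $b_{j+1}=b_j+(\lambda_{j+1}-2\lambda_j)/\gamma$.
>
> **return** $y_J$.

**Lemma 3** (Approximate Projection)**.** *Let $\|v-\Pi_b(v)\|\le B$ and $0<\eta\le B/2$, and put $J=\lceil\log_2(2B/\eta)\rceil$. Repeated calls to Algorithm 1 find a point within $\eta$ of $\Pi_b(v)$ using $O(\chi J^{5/2}\log(\chi J))$ products.*

*Proof.* Call $(y,\lambda,b')$ *complementary* if $\lambda\ge0$, $Ay\le b'$ and $\lambda^T(b'-Ay)=0$. In that case $y=\Pi_{b'}(y+A^T\lambda)$. We first prove two sensitivity bounds of classical type (cf. [15]).

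*(i) If $b'$ and $b''$ define nonempty polyhedra, then $\|\Pi_{b'}(u)-\Pi_{b''}(u)\|\le\chi\|b'-b''\|$.*

For each $\tilde b$ on the segment $[b',b'']$, the projection has a multiplier supported on independent rows $S$. It then equals $u-A_S^\dagger(A_Su-\tilde b_S)$. The points $\tilde b$ at which a given $S$ satisfies the KKT conditions form a closed subsegment. Finitely many such subsegments cover the segment, and the projection is $\chi$-Lipschitz on each.

*(ii) If $(y,\lambda,b')$ is complementary and $u$ is arbitrary, there is a complementary $(\bar y,\bar\lambda,b')$ with $\bar y+A^T\bar\lambda=u$ and $\|\bar\lambda-\lambda\|\le\chi\|u-y-A^T\lambda\|$.*

Let $\bar y=\Pi_{b'}(u)$, choose its multiplier $\bar\lambda$ nearest to $\lambda$, and put $d=\bar\lambda-\lambda$. Say that $e$ *conforms* to $d$ if $e_i\ne0$ implies $e_id_i>0$. Suppose a nonzero conforming $e$ has $A^Te=0$. For small $t>0$, both $\lambda+te$ and $\bar\lambda-te$ are nonnegative. Therefore

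$$0\le(\lambda+te)^T(b'-Ay)=te^Tb',\qquad0\le(\bar\lambda-te)^T(b'-A\bar y)=-te^Tb'.$$

So $e^Tb'=0$, and $\bar\lambda-te$ is a multiplier nearer to $\lambda$, a contradiction. Hence the polyhedron of conforming $e$ with $A^Te=A^Td$ is bounded. It contains $d$, and its vertices are supported on independent rows. This gives $\|d\|\le\chi\|A^Td\|$. Since $\mathrm{Id}-\Pi_{b'}$ is nonexpansive, (ii) follows.

*Analysis of one call.* For the analysis only, put $y_0=\Pi_b(v)$. By line 3, every triple $(y_j,\lambda_j,b_j)$ is complementary. The residual $\|y_j+A^T\lambda_j-u_j\|$ is at most $2\tau$ for $j=0$. By line 2, it is at most $\tau/4$ for $j\ge1$.

We show by induction that $\chi\|b_j-b\|\le j\tau/(4J)$. If this holds for some $j\ge1$, then (i) gives

$$\|y_j-\Pi_b(u_j)\|\le\tau/2.\tag{10}$$

The point $u_j$ is within $\tau$ of the segment $[y_0,v]$, all of which projects to $y_0$. Thus $\|\Pi_b(u_j)-y_0\|\le\tau$ and $\|y_j-a\|\le5\tau/2$. For $j=0$ we have $\|y_0-a\|\le\tau$. Since $u_{j+1}=2u_j-a$, in both cases

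$$\|u_{j+1}-y_j-2A^T\lambda_j\|\le2\|u_j-y_j-A^T\lambda_j\|+\|y_j-a\|\le5\tau.$$

Apply (ii) to $(y_j,2\lambda_j,b_j)$ with $u=y_{j+1}+A^T\lambda_{j+1}$. We obtain $(\bar y,\bar\lambda)$ with $\|\bar\lambda-2\lambda_j\|\le6\chi\tau$. Complementarity gives

$$\begin{aligned}0&\le\langle\lambda_{j+1}-\bar\lambda,\,(Ay_{j+1}-b_{j+1})-(A\bar y-b_j)\rangle\\&=-\|y_{j+1}-\bar y\|^2-\gamma^{-1}\langle\lambda_{j+1}-\bar\lambda,\,\lambda_{j+1}-2\lambda_j\rangle.\end{aligned}$$

It follows that $\|\lambda_{j+1}-2\lambda_j\|\le\|\bar\lambda-2\lambda_j\|\le6\chi\tau$. Hence $\chi\|b_{j+1}-b_j\|\le\tau/(4J)$, which completes the induction. Since $u_J=v$, (10) shows that the output has error at most $\tau/2$.

*Cost.* The same estimates apply to the exact minimizer of $L_j$, so it lies within $5\tau/2$ of $a$. Line 2 therefore takes $O(\sqrt\gamma\log\gamma)$ products. Start with $a=v$ and $\tau=B$, and halve $\tau$ until $\tau\le\eta$. There are at most $J$ calls, and in each of them $\|v-a\|\le2B\le2^J\tau$. □

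Let $y^0$ be the starting point of the LL solver, and let $D\ge\|y^0-y^*(x^0)\|+\|\nu(x^0)\|$. The bounds $\ell,\mu,\Delta,D$, together with $\chi$ or $R$, are inputs to the method. In the next theorem, constants depend only on $\ell,\mu,\Delta$. The notation $\tilde O$ also hides powers of the logarithms of $1/\epsilon$, $D$ and $\min\{\chi,R\epsilon^{-2}\}$.

**Theorem 2** (Total Complexity)**.** *Let Assumption 1 hold and let $\epsilon\in(0,1/2]$. A deterministic implementation of **FD-IG** returns an $\epsilon$-stationary point using*

$$O\big(\epsilon^{-2}\log((2+D)/\epsilon)\big)\quad\text{gradients of }f\text{ and }g,$$

$$\tilde O\big(\min\{\chi\epsilon^{-2},\,R\epsilon^{-4}\}\big)\quad\text{products with }A\text{ and }A^T.$$

*Proof.* Take $\delta=\sigma^{3/2}$, and take $\sigma=\Theta(\epsilon^2)$ small enough that the error in Lemma 2 is at most $\epsilon/4$. Let $\beta=1/M$ and $T=\lceil32M\Delta/\epsilon^2\rceil$. By the proof of Theorem 1, some iterate has $\|\nabla F\|\le\epsilon/2$. The output therefore has $\|\nabla F\|\le\epsilon$.

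Choose $\rho=\infty$ if $\chi\le R\epsilon^{-2}$, and $\rho=R^2/\sigma^2$ otherwise. Let $\mathcal P$ be the proximal map of $p_\rho/\ell$. The map

$$y\mapsto\mathcal P(v(y)),\qquad v(y)=y-(G(x,y)+\sigma c)/\ell,$$

is a $(1-1/\kappa)$-contraction with fixed point $y_c$. Iterate it from $y^0$, evaluating $\mathcal P$ to accuracy $\eta=\delta/(2\kappa)$. After $j$ steps, the error is at most $(1-1/\kappa)^j\|y^0-y_c\|+\delta/2$. By nonexpansiveness, we also have

$$\|v(y)-\mathcal P(v(y))\|\le\|\nu_c\|/\ell+\|y-y_c\|.$$

We bound these distances by induction on the outer index $r$. The descent inequality for the preceding iterations gives $\sum_{j<r}\|\hat\nabla F(x^j)\|^2=O(1)$. By Cauchy–Schwarz, $\|x^r-x^0\|=O(1/\epsilon)$. Lipschitz continuity of $y^*$ and $\nu$, with Step 1 of Lemma 2, then gives $\|y^0-y_c\|+\|\nu_c\|=O(D+1/\epsilon)$.

Each LL solve thus takes $O(\log((2+D)/\epsilon))$ proximal steps, each using one gradient. If $\rho=\infty$, a step costs $\tilde O(\chi)$ products by Lemma 3. Otherwise, Nesterov's method started at $v(y)$ evaluates $\mathcal P$ with $\tilde O(\sqrt\rho)=\tilde O(R\epsilon^{-2})$ products. □

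## 3. LOWER BOUNDS

The gradient count in Theorem 2 is optimal up to the logarithm. Indeed, $\Omega(\epsilon^{-2})$ evaluations are needed even when $f$ does not depend on $y$ [16]. We now treat the products.

An algorithm knows $b$, the dimensions and the problem constants. It may use randomness and unlimited computation. An *evaluation* returns the values and all derivatives of $f$ and $g$ at a chosen point. A *product* returns $(Ay,A^T\lambda)$ for chosen $y$ and $\lambda$. The algorithm *fails* if its output is not $\epsilon$-stationary.

**Theorem 3** (Optimality)**.** *There are universal constants $\ell,\Delta,c_0,\epsilon_0>0$ such that the following holds with $\mu=1$ and $x^0=0$, for every $\epsilon\le\epsilon_0$ and every integer $E\ge1$.*

*(a) Let $\chi\ge8$. There is a distribution over problems with condition bound $\chi$ that satisfy Assumption 1, and also LICQ and strict complementarity at every $x$. On this distribution, every algorithm using at most $E$ evaluations and $c_0\chi\epsilon^{-2}$ products fails with probability at least $1/2$.*

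*(b) Let $1\le R<\infty$. There is a distribution over problems with multiplier bound $R$ that satisfy Assumption 1. On this distribution, every algorithm using at most $E$ evaluations and $c_0R\epsilon^{-4}$ products fails with probability at least $1/2$.*

The problems in (a) satisfy Assumptions 1 and 2 of [1]. The dimensions are polynomial in $E$, $1/\epsilon$ and $\chi$ or $R$. With $y^0=0$, the parameter $D$ is polynomial in the same quantities in (a), and is $O(1)$ in (b).

We hide a sequence of random directions in the objective, as in [16]. We delay each discovery by a long chain of constraints, as in lower bounds for distributed optimization [17]. In (b), a tree of inequalities selects the next direction. The LL solution then needs to move by only $O(\epsilon^2)$, which allows a chain of length $\Theta(R\epsilon^{-2})$. All constants in this section are universal.

### 3.1. The Implicit Function

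Let $T=\lceil\epsilon^{-2}\rceil$, $r=200$ and $B=120r\sqrt T$. Fix a smooth radial cutoff $\theta$ with values in $[0,1]$ and $\|\nabla\theta\|\le2$. It equals $1$ on $\|v\|\le1$ and $0$ on $\|v\|\ge2$.

Let $w_0(t)=-|t|$ for $t\le5r$, and $w_0(t)=t-10r$ for $t\ge5r$. Thus $|w_0(t)|=\operatorname{dist}(t,\{0,10r\})$. By mollifying a piecewise linear function, choose a smooth $w$ with $|w-w_0|\le3$, $|w'|\le2$ and bounded $w''$, such that

$$w(t)=t\ \ (t\le1),\qquad w(t)=t-10r\ \ (t\ge9r).$$

Put $\psi(t)=\int_0^t(w(s)-s)\,ds$. Then $\psi=0$ on $(-\infty,1]$, and $|\psi'|\le20r$.

Given orthonormal $u_1,\dots,u_T\in\mathbb R^n$, write $\xi=x/\epsilon$ and $\xi_i=\langle u_i,\xi\rangle$. Define

$$\Phi_0(\xi)=\tfrac12\|\xi\|^2+\theta(\xi/B)\sum_j\psi(\xi_j),\qquad W_i(\xi)=\xi-10r\sum_{j<i}u_j+\sum_{j>i}\psi'(\xi_j)u_j,$$

$$\gamma_i=\theta(W_i/r),\qquad\bar\gamma_i=\theta(W_i/(2r)),\qquad\phi_i=\gamma_i\cdot(\xi_i+2r),\qquad\Phi=\Phi_0-5\sum_i\phi_i.$$

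For $k>i$ we have $\langle W_i,u_i\rangle=\xi_i$ and $\langle W_k,u_i\rangle=\xi_i-10r$. The closed sets $\{\|W_i\|\le4r\}$ are therefore pairwise disjoint. They lie in $\{\|\xi\|<B\}$, because $\|W_i-\xi\|\le20r\sqrt T$.

The Jacobian of $W_i$ has norm at most $2$ and is $O(1)$-Lipschitz. Hence $\gamma_i$, $\bar\gamma_i$, $\gamma_iW_i$ and $\phi_i$ are $O(1)$, together with their first two derivatives. Moreover $0\le\phi_i\le4r$ and $\|\nabla\phi_i\|\le1+4r\cdot(4/r)=17$.

**Lemma 4** (Stationary Points)**.** *We have $\|\nabla^2\Phi_0\|=O(1)$ and $\Phi(0)-\inf\Phi=O(T)$. If $\|\nabla\Phi(\xi)\|\le1$, then $\|\xi\|<B$ and $\xi_T>1$.*

*Proof.* The function $\sum_j\psi(\xi_j)$ vanishes at $0$. Its gradient has norm at most $20r\sqrt T$, and its Hessian is $O(1)$. Its product with $\theta(\xi/B)$ therefore has size $O(T)$, gradient norm at most $100r\sqrt T$, and Hessian $O(1)$. This proves the first two claims.

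Now let $\|\nabla\Phi(\xi)\|\le1$. Then $\|\nabla\Phi_0(\xi)\|\le86$. For $\|\xi\|\ge B$ this norm is at least $20r\sqrt T$, so $\|\xi\|<B$. Thus $\nabla\Phi_0=\xi+\sum_j\psi'(\xi_j)u_j$, and its $u_j$-component is $w(\xi_j)$. Each $\xi_j$ is therefore within $89$ of $0$ or of $10r$.

Suppose some $|\xi_i|\le89$, and take the first such $i$. Then $\psi'(\xi_j)=-10r$ for $j<i$. So $W_i$ equals $\nabla\Phi_0$ with its $u_i$-component replaced by $\xi_i$, and $\|W_i\|\le175<r$. Hence $\gamma_i=1$ near $\xi$, and

$$\langle\nabla\Phi(\xi),u_i\rangle=w(\xi_i)-5\le-2.$$

This is a contradiction, so $\xi_T\ge10r-89>1$. □

### 3.2. Two Bilevel Realizations

Fix an integer $N\ge2$. Let $K_0=\lceil256NT^3B^2\rceil$, and let $K$ be the least power of two with $K\ge TK_0$. Put $q=4NT+E+1$, and choose $n>\max\{K,q\}$ such that

$$N\sqrt{q/(n-q)}\le1/(8BT).$$

Draw independent Haar matrices $Q_1,\dots,Q_N\in O(n)$. Fix $T$ disjoint blocks of size $K_0$ in $\{1,\dots,K\}$, and independently draw $j_i$ uniformly from the $i$th block. Set

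$$Q=Q_N\cdots Q_1,\qquad u_i=Q^Te_{j_i}.$$

For $y=(y_0,\dots,y_N)$ with blocks in $\mathbb R^n$, define the chain matrix $\Gamma$ by

$$(\Gamma y)_l=\omega_ly_l-\omega_{l-1}Q_ly_{l-1},\qquad1\le l\le N.$$

Here $\omega_0=\omega_N=(N-1)^{-1/2}$, and the other $\omega_l$ equal $1$. Then $\|\Gamma\|\le2$. On $\ker\Gamma$ we have $y_N=Qy_0$ and $\|y\|^2=3\|y_N\|^2$. So for $z=(z_0,0,\dots,0,z_N)$ and $y\in\ker\Gamma$,

$$\tfrac12\|y\|^2-\langle z,y\rangle=\tfrac32\|y_N\|^2-\langle Qz_0+z_N,y_N\rangle.\tag{11}$$

The blocks of $\Gamma^T\lambda$ include $\omega_N\lambda_N$ and $\lambda_l-Q_{l+1}^T\lambda_{l+1}$ for $1\le l<N$. Telescoping and Cauchy–Schwarz give $\|\lambda_l\|\le2\sqrt N\|\Gamma^T\lambda\|$ for every $l$. Hence

$$\|\lambda\|\le2N\|\Gamma^T\lambda\|.\tag{12}$$

In both realizations $g(x,y)=\frac12\|y\|^2-\langle z(x),y\rangle$, where $y$ collects all LL variables. Thus $y^*(x)$ is the projection of $z(x)$ onto $Y$.

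**Realization (a).** Take $A=\Gamma/2$ and $b=0$. By (12), $A$ has full row rank and condition bound $4N$. Let

$$z(x)=\tilde z(x)+13N\epsilon B\,\Gamma^T\mathbf 1,\qquad\tilde z(x)=\big(3\epsilon\,\theta(\xi/B)\,\xi,\,0,\dots,0\big).$$

Write $\tilde z$ as its projection onto $\ker\Gamma$ plus $\Gamma^T\tilde\lambda$. Since $\|\tilde z\|\le6\epsilon B$, (12) gives $\|\tilde\lambda\|\le12N\epsilon B$. Every entry of $\tilde\lambda+13N\epsilon B\mathbf 1$ is therefore positive. So $y^*(x)$ is the projection of $\tilde z(x)$ onto $\ker\Gamma$, and strict complementarity holds. By (11), $y_N^*=\epsilon\,\theta(\xi/B)Q\xi$.

With $\vartheta(s)=s\,\theta(s/(2r))$, set

$$f(x,y)=\epsilon^2\Big[\Phi_0(\xi)-5\sum_i\gamma_i(\xi)\big(\vartheta((y_N)_{j_i}/\epsilon)+2r\big)\Big].$$

Wherever $\gamma_i\neq0$, we have $(y_N^*)_{j_i}/\epsilon=\xi_i\in[-2r,2r]$. Hence $F(x)=\epsilon^2\Phi(x/\epsilon)$.

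**Realization (b).** Take a complete binary tree with leaves $1,\dots,K$. Each path from a leaf to the root has $d=1+\log_2K$ nodes. Add a scalar variable $t_v$ for each node $v$, and one more scalar $t$. With $\alpha=d^{-1/2}$, impose

$$\pm\Gamma(y_0,\dots,y_N)\le0,\qquad\alpha\big((y_N)_j-2r\epsilon^2\big)\le t_{\mathrm{leaf}\,j}\quad(1\le j\le K),$$

$$t_v\le t_{\mathrm{parent}(v)}\quad(v\ne\mathrm{root}),\qquad t_{\mathrm{root}}\le\alpha t.$$

The constraints other than $\pm\Gamma$ have two entries per row and at most three per column, all of size at most $1$. The whole matrix thus has norm at most $\sqrt{8+6}<4$. Dividing the system by $4$ gives $(A,b)$. Let the only nonzero blocks of $z(x)$ be

$$z_0=3\epsilon^2\sum_i\gamma_iW_i,\qquad z_N=6r\epsilon^2\sum_i(\gamma_i+\bar\gamma_i)e_{j_i},$$

and let $f=\epsilon^2\Phi_0(\xi)-\frac{25}3t$.

We solve the LL problem, measuring its variables in units of $\epsilon^2$. Outside the sets $\{\|W_i\|\le4r\}$ the solution is $0$. On the $i$th set, (11) reduces the objective, up to a constant, to

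$$\tfrac32\|y_N-\zeta\|^2+\tfrac12\sum_vt_v^2+\tfrac12t^2,\qquad\zeta=\gamma_iQW_i+2r(\gamma_i+\bar\gamma_i)e_{j_i}.$$

Here $\zeta_j\le2r$ for $j\ne j_i$, and $\zeta_{j_i}-2r=\phi_i-2r(1-\bar\gamma_i)$. Also $\bar\gamma_i=1$ wherever $\phi_i>0$. Put $\tau=3\phi_i/5$, and consider

$$y_N=\zeta-\tfrac25\phi_ie_{j_i},\qquad t=\tau,\qquad t_v=\begin{cases}\alpha\tau&\text{on the path from leaf }j_i\text{ to the root},\\0&\text{elsewhere.}\end{cases}\tag{13}$$

This point is feasible. If $\tau>0$, the $d+1$ constraints along the path are tight. Starting at the leaf, give them the multipliers $(2d-k)\alpha\tau$ for $k=0,\dots,d$. Give all other tree constraints multiplier $0$. The stationarity conditions hold:

- For $(y_N)_{j_i}$, we have $-\frac65\phi_i+2d\alpha^2\tau=0$.
- At each path node, consecutive multipliers differ by $t_v=\alpha\tau$.
- For $t$, we have $\tau-d\alpha^2\tau=0$.

So (13) is the solution. Summing over $i$ expresses $y^*$ as a smooth function of $x$, and again $F(x)=\epsilon^2\Phi(x/\epsilon)$.

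In the original units, the tree multipliers have norm $O(d\epsilon^2)$. The remaining stationarity residual in the chain variables is orthogonal to $\ker\Gamma$ and has norm $O(\epsilon^2)$. By (12), it is balanced by multipliers of norm $O(N\epsilon^2)$, which we split into positive and negative parts. Since $d=O(\log(NT))$, the LL problem has multipliers of norm

$$O\big((N+\log T)\epsilon^2\big).\tag{14}$$

In both realizations, $\nabla_yf$, $\nabla^2f$ and the first two derivatives of $z$ are $O(1)$. This follows from Section 3.1, using $\epsilon B\ge1$ in (a). By Lemma 4, $F(0)-\inf F=O(\epsilon^2T)=O(1)$. So Assumption 1 holds with universal constants.

### 3.3. Proof of Theorem 3

A *round* applies every $Q_l$ and every $Q_l^T$ to one vector each, with all inputs chosen at the start of the round. One round simulates one product. A further initial round supplies $\Gamma^T\mathbf 1$.

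Consider an algorithm with at most $T(N-1)-1$ products, and fix its random seed. Pad its run to $T(N-1)$ rounds, and split the run into $T$ consecutive phases of $N-1$ rounds each. Count the output as a final evaluation in phase $T$.

*An idealized run.* In phase $i$, answer evaluations using truncated versions of $f$ and $g$. In these, delete all terms $\psi(\xi_j)$ and $\psi'(\xi_j)u_j$ with $j\ge i$, and set $\gamma_k=\bar\gamma_k=0$ for $k>i$. The truncated functions depend only on $u_1,\dots,u_{i-1}$, on $j_1,\dots,j_i$, and on $\Gamma^T\mathbf 1$.

Call an evaluation in phase $i$ *early* if $\|\xi\|\le2B$ and $\xi_j\ge1$ for some $j\ge i$. Near any other evaluation point, the true and truncated functions agree. Indeed, if $\|\xi\|>2B$, all cutoffs in $\xi$ vanish in both versions. If instead $\xi_j<1$ for all $j\ge i$, the deleted $\psi$-terms vanish. In that case we also have $\langle W_k,u_i\rangle<-4r$ for $k>i$, so the deleted cutoffs vanish too.

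If the idealized run has no early evaluation, it therefore coincides with the true run. By Lemma 4, the algorithm then fails. It remains to show that early evaluations occur in the idealized run with probability at most $1/2$.

*One hidden direction.* Fix $i$, and condition on $j_1,\dots,j_{i-1}$. Each $u_k$ with $k<i$ can be computed from $j_k$ by $N$ extra rounds, which we insert just before phase $k+1$. The idealized run through phase $i$ then becomes a deterministic procedure with at most $2NT$ rounds. Only its last $N-1$ rounds can depend on $j_i$. By *time $s$* we mean the moment after $s$ of these last rounds.

For $1\le l\le N$, let $S_l$ be the span of all inputs to $Q_l^T$ and all outputs of $Q_l$ up to time $N-l$. Its dimension is at most $4NT$. Let $S_0$ be the span of the points $\xi$ evaluated in phases $1,\dots,i$. Its dimension is at most $E+1$. With $P_S$ the orthogonal projector onto $S$, define

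$$v_N=e_{j_i},\qquad v_{l-1}=Q_l^Tv_l,\qquad a_l=\mathbb E\|P_{S_l}v_l\|.$$

Note that $v_0=u_i$. Since $S_N$ is independent of $j_i$, we have $a_N\le\sqrt{4NT/K_0}\le1/(8BT)$.

Now fix $l\ge1$. Condition on $j_i$, on all $Q_k$ with $k\ne l$, and on the transcript up to time $N-l$. This determines $v_l$ and $S_l$. It also determines $S_{l-1}$. For $l\ge2$, the reason is that the inputs of the next round and the matrix $Q_{l-1}$ are fixed. For $l=1$, all rounds of phase $i$ are complete.

Under this conditioning, $Q_l^T$ is fixed on $S_l$, and it is a uniformly random isometry from $S_l^\perp$ onto $(Q_l^TS_l)^\perp$. This is the standard conditional law of a Haar matrix under adaptive two-sided queries, obtained by applying invariance one query at a time (see [18]).

Hence $v_{l-1}$ is the sum of two vectors. The first is $Q_l^TP_{S_l}v_l$. The second is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $n-q$. Its projection onto $S_{l-1}$ has mean squared norm at most $q/(n-q)$. Therefore

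$$a_{l-1}\le a_l+\sqrt{q/(n-q)}.$$

Summing over $l$ gives $a_0\le1/(4BT)$.

*Completing the proof.* If an evaluation in phases $1,\dots,i$ has $\|\xi\|\le2B$ and $\xi_i\ge1$, then $\|P_{S_0}u_i\|\ge1/(2B)$. By Markov's inequality, this has probability at most $1/(2T)$. A union bound over $i$ shows that an early evaluation occurs with probability at most $1/2$. Averaging over the seed, the algorithm fails with probability at least $1/2$.

For (a), take $N=\lfloor\chi/4\rfloor$. For (b), take $N=\lfloor c_1R\epsilon^{-2}\rfloor$ with a small universal $c_1>0$. For small $\epsilon_0$ we have $N\ge2$, and (14) is at most $R$. In both cases $T(N-1)-1=\Omega(N\epsilon^{-2})$, which gives the stated bounds. □

## 4. CONCLUSION

For jointly smooth objectives, differentiability of the LL solution map is enough to reach the $\tilde O(\epsilon^{-2})$ gradient complexity of unconstrained optimization. No active set, constraint qualification, Hessian or projection oracle is needed. The conditioning of the constraints affects only the number of matrix-vector products. That number is $\tilde\Theta(\chi\epsilon^{-2})$ under a condition bound, and $\tilde\Theta(R\epsilon^{-4})$ under a multiplier bound.

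Our lower bounds treat these two regimes separately, so the exact complexity when both $\chi$ and $R$ are small remains open. The instances in Theorem 3(b) change their active sets, and we do not know whether strict complementarity lowers the exponent $4$.
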